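# Exact Averaging in Subquadratic Time over Time-Varying Networks, with an Application to Decentralized Online Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regret bounds for decentralized learning over time-varying networks inherit the time needed to average the agents' data. With short messages, the known bounds on this time are essentially quadratic in the number $N$ of agents. This paper shows that the quadratic dependence can be avoided. We consider undirected networks whose union over any $B$ consecutive rounds is connected. Agents have identifiers, private randomness and polynomial memory. A message is as long as a constant number of inputs, plus logarithmically many bits.

If all degrees are less than $\Delta$, one broadcast per round suffices to compute the *exact* sum, with high probability, in $\tilde{\mathcal O}(B\Delta^{1/3}N^{5/3})$ rounds. This holds even when each graph is chosen by an adversary who sees the entire past. If the graphs are fixed in advance and agents know their current neighbors, $\tilde{\mathcal O}(B\Delta^{1/2}N^{5/4})$ rounds suffice. With two broadcasts per round, $\tilde{\mathcal O}(BN^{7/4})$ rounds suffice for arbitrary degrees against the adaptive adversary.

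As an application, we give a projection-free method for stochastic online maximization of smooth monotone DR-submodular functions over a convex set containing the origin. With independent gradient noise, its $(1-1/e)$-regret over $T$ rounds is $\mathcal O(\sqrt{T/N}+\tau)$, where $\tau$ is the applicable running time above.

**Keywords:** Average Consensus, Time-Varying Networks, Regret Bound, Submodular Maximization.

## 1. Introduction

In decentralized learning, each agent observes one part of an objective and communicates only with its current neighbors. Zhu et al. (2021) studied this problem for online continuous submodular maximization over time-varying networks. Like much of decentralized optimization, their analysis rests on an estimate for products of doubly stochastic matrices (their Eq. (23)). Suppose that the positive weights are at least $\mu$ and that the network is connected over every $B$ rounds. The estimate then says that disagreement decays like

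$$\Big(1-\frac{\mu}{4N^2}\Big)^{t/B}. \tag{1}$$

One averaging operation therefore takes about $N^2B/\mu$ rounds, and this quantity enters their regret bounds.

A single message, in contrast, reaches every agent within $NB$ rounds. On a fixed graph, a spanning tree lets a sum be computed about as fast as a message travels. On a time-varying graph the tree may disappear before it is used, and both basic alternatives are quadratic. Repeated local averaging never counts an input twice, but it moves information only at the speed of diffusion. Copying moves information at full speed, but copying the $N$ inputs one at a time takes order $N^2B$ rounds.

This raises the question of whether time-varying networks force quadratic time when messages are short. We show that they do not. The contributions are as follows.

- For undirected networks with degrees less than $\Delta$, we give a randomized algorithm that computes an exact sum in $\tilde{\mathcal O}(B\Delta^{1/3}N^{5/3})$ rounds, with one short broadcast per agent and round. The network may react to everything that happened in earlier rounds.

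- If the graph sequence is fixed in advance and agents know their current neighbors, as in Zhu et al. (2021), we reduce the time to $\tilde{\mathcal O}(B\Delta^{1/2}N^{5/4})$. Their weight assumption gives $\Delta\le 1/\mu$, so on undirected networks this replaces $N^2B/\mu$ by $\tilde{\mathcal O}(N^{5/4}B/\sqrt\mu)$.

- The algorithms of Zhu et al. exchange at least two messages over the same graph in each round. With two broadcasts per round, we remove the degree restriction and obtain $\tilde{\mathcal O}(BN^{7/4})$ rounds against an adaptive network.

- For the stochastic online setting, with the origin feasible and independent noise, we obtain a projection-free method with $(1-1/e)$-regret $\mathcal O(\sqrt{T/N}+\tau)$. The topology affects only the additive summation time $\tau$.

The main idea is to let copies of the inputs spread freely and to decide afterwards who counts each input. Neighbors with different knowledge can teach each other something. Hence, at most times, the agents form only a few groups with identical knowledge. We record these groups at several random times. For each input, the records define a nested sequence of sets of agents who are certain to know it. Two consecutive sets in such a sequence are usually almost equal. This lets us assign almost every input to exactly one agent by announcing decisions for whole groups. The few remaining inputs are announced individually.

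Section 2 reviews related work, and Section 3 collects the tools. Section 4 gives the problems, algorithms and assumptions. Section 5 states the results, Section 6 proves them, and Section 7 concludes.

## 2. Related Work

Quadratic bounds for averaging over time-varying graphs are due to Nedić et al. (2009). Olshevsky and Tsitsiklis (2011) proved a quadratic lower bound for smooth updates of a single scalar state. Olshevsky (2017) obtained linear time on fixed graphs. Our algorithms keep a large state, so that lower bound does not apply to them.

In distributed computing, Kuhn et al. (2010) showed that any function of the inputs can be computed with short messages in $\mathcal O(N^2)$ rounds on an always-connected dynamic network. Network coding achieves linear time when messages carry headers of order $N$ bits. For messages of polylogarithmic length, its known bounds save only polylogarithmic factors (Haeupler and Karger, 2011). Sums of nonnegative numbers can be approximated to relative error $\epsilon$ from about $\epsilon^{-2}$ minima of random variables (Mosk-Aoyama and Shah, 2008). This is fast for constant $\epsilon$, but quadratic already for $\epsilon=N^{-1/2}$.

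For the harder task of delivering all inputs to all agents, Dutta et al. (2013) proved a nearly quadratic lower bound for algorithms that only forward tokens by local broadcast. Their adversary sees the current messages. Augustine et al. (2016) gave subquadratic bounds for a centralized algorithm and for a restricted class of oblivious networks. We know of no earlier distributed algorithm that computes exact sums in $N^{2-\Omega(1)}$ rounds with polylogarithmic messages on the networks considered here.

Several of our ingredients are known. Dutta et al. (2013) introduced the exchange of an element sampled from the difference of two neighbors' token sets, and studied it through groups of agents with equal sets. Our one-message version combines isolation by hashing (Valiant and Vazirani, 1986) with the XOR sketches used in set reconciliation (Eppstein et al., 2011). The choice of a random index and a random order resembles min-wise hashing (Broder, 1997), the partitions of Calinescu et al. (2005), and randomized coordinated attack (Varghese and Lynch, 1996). Aggregation by coalescing random walks appears in Saligrama and Alanyali (2011), and the dual voter model was studied on dynamic graphs by Berenbrink et al. (2016). The new part is the system of snapshots and receipts that turns partial, overlapping knowledge into an exact sum.

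Decentralized online submodular maximization was improved after Zhu et al. (2021) by Zhang et al. (2023), Liao et al. (2023), Lu et al. (2025) and Wan et al. (2026), all for fixed networks. Our learning method combines the new summation algorithms with standard components. These are the surrogate gradient of Zhang et al. (2022), mini-batching (Dekel et al., 2012), stochastic extragradient steps (Juditsky et al., 2011), and approximate projection by Frank-Wolfe steps (Lan and Zhou, 2016).

## 3. Preliminaries

### 3.1 Notations

The set of agents is $\mathcal V=\{1,\dots,N\}$ with $N\ge2$. The graph in round $t$ is $\mathcal G(t)$, and $\mathcal N_i(t)$ is the neighborhood of agent $i$, including $i$. A *window* is a block of $B$ consecutive rounds. For a failure probability $\delta\in(0,1/2]$, we put

$$\lambda=\log_2(NB/\delta),\qquad \Lambda=\lceil 2\log_2N\rceil+2 .$$

The bitwise XOR of a set $U$ of strings of equal length is $\bigoplus U$. Norms are Euclidean, and $\tilde{\mathcal O}$ hides logarithmic factors.

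### 3.2 Mathematical Background

**Floods.** Suppose that the union of the graphs in every window is connected and that some agents hold a string. Let every agent repeatedly broadcast the smallest string it has seen. In each window the smallest string reaches a new agent, unless all agents have it already. After $NB$ rounds, all agents know this string or know that there is none. We call this operation a *flood*.

By withdrawing each announced string, the agents can list $m$ distinct strings with $m+1$ floods. Floods succeed however the graphs are chosen.

**Fingerprints and hashing.** Let $P$ be a prime. Append a 1 to a bit string $s$, read the result as the coefficients of a polynomial, and let $\varphi_r(s)$ be its value at $r\in\mathbb F_P$. For uniform $r$, two distinct strings of length at most $n$ have the same fingerprint with probability at most $n/P$.

We also use pairwise independent hash functions on $n$-bit strings. They are obtained by truncating $x\mapsto ax+b$ over $\mathbb F_{2^n}$ and are described by $\mathcal O(n)$ bits.

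**DR-submodularity.** Let $\mathcal X=\prod_{l=1}^d[0,b_l]$. A differentiable function $F:\mathcal X\to\mathbb R_+$ is monotone and DR-submodular if $\nabla F(\mathbf x)\succeq\nabla F(\mathbf y)\succeq\mathbf 0$ whenever $\mathbf x\preceq\mathbf y$. It is then concave along nonnegative directions, so

$$F(\mathbf y)\le F(\mathbf x\vee\mathbf y)\le F(\mathbf x)+\langle\nabla F(\mathbf x),\mathbf y\rangle. \tag{2}$$

**Approximate projection.** Let $\mathcal K$ be convex and compact with diameter $D$, and let $0<\varepsilon\le D^2$. Apply the Frank-Wolfe method to $\frac12\|\mathbf x-\mathbf q\|^2$. Within $\mathcal O(D^2/\varepsilon)$ linear optimizations over $\mathcal K$, it finds a point $\mathbf x=\Pi_\varepsilon(\mathbf q)\in\mathcal K$ with

$$\langle\mathbf q-\mathbf x,\mathbf y-\mathbf x\rangle\le\varepsilon\quad\text{for all }\mathbf y\in\mathcal K \tag{3}$$

(Jaggi, 2013, Theorem 2).

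## 4. Problem Formulation, Algorithms Design, and Assumptions

### 4.1 Problem Formulation

In each round, an adversary first chooses $\mathcal G(t)$. It may use the inputs and all random choices of earlier rounds. Each agent then draws fresh private coins and broadcasts one message to its neighbors. Unless stated otherwise, an agent does not know its neighbors when it broadcasts.

In the *summation problem*, agent $i$ holds an element $y_i$ of a finite abelian group whose elements are written with $w$ bits. Every agent must output $\sum_i y_i$. Sums and averages of fixed-precision vectors are the special case of addition modulo a large enough integer. A message is *short* if it has $\mathcal O(w+\lambda)$ bits.

In the *stochastic online problem*, agent $i$ has stochastic gradient access to a function $F_i$ and plays $\mathbf x_i(t)\in\mathcal K$ in round $t$. With $F=\frac1N\sum_iF_i$, its regret is defined as in Zhu et al. (2021):

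$$\alpha\text{-}\mathcal{SR}_T(i)=\alpha T\max_{\mathbf x\in\mathcal K}F(\mathbf x)-\sum_{t=1}^TF(\mathbf x_i(t)).$$

### 4.2 Algorithms Design

We describe summation for a set of *holders*, the agents that have a value to contribute. The other agents only relay. The parameters are a number of stages $K$ with $4\le K\le N$, a power of two $Q$, a stage length $M$, and a budget $\Gamma$ of floods.

Each agent $v$ keeps a growing set $S_v$ of items, called its *store*. An item is a fixed-length string made of a key and a payload. It has a level in $\{0,\dots,K\}$, and it is of one of two kinds.

- A *record* has level $0$ and key $(0,u,j)$. Its payload is the value $y_u$ of holder $u$, together with the name $c_j(u)\in\mathbb F_P$ of the group of $u$ in stage $j$.
- A *receipt* has level $j\ge1$, key $(j,c)$ and zero payload. It certifies that its owner knows everything that group $c$ knew in stage $j$.

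Items with equal keys are identical. The fingerprint of a set of items is that of its sorted list of keys. We write $S_v^{<g}$ for the items of $S_v$ with level below $g$.

Algorithm 1 passes items between neighbors. It passes an item only if the two stores agree on all lower levels. This rule keeps receipts truthful.

> **Algorithm 1: One round of reconciliation**
>
> 1. Each agent $a$ draws a level $g$, equal to $0$ with probability $1/2$ and to each of $1,\dots,K$ with probability $1/(2K)$. It also draws a uniform $s\in\{1,\dots,\Lambda\}$, a pairwise independent hash function $h$ from keys to $\{0,1\}^s$, and a uniform $r\in\mathbb F_P$.
> 2. For an agent $v$, let $U_v$ be the set of items of level $g$ in $S_v$ whose keys hash to zero. Agent $a$ broadcasts $g$, $h$, $r$, $\varphi_r(S_a^{<g})$, $\varphi_r(U_a)$ and $\bigoplus U_a$.
> 3. Each neighbor $b$ uses the coins of $a$, and its own store at the start of the round, to compute $e=(\bigoplus U_a)\oplus(\bigoplus U_b)$. It adds $e$ to its store if the key of $e$ is new to it and
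> $$\varphi_r(S_b^{<g})=\varphi_r(S_a^{<g}),\qquad \varphi_r(U_b\cup\{e\})=\varphi_r(U_a).$$

Algorithm 2 makes one attempt to compute the sum. Its control flow is determined by floods, so all agents abort or finish together. Agents keep the arrival time of each item, which lets them recover their earlier stores.

> **Algorithm 2: One attempt at exact summation**
>
> All stores start empty. For each stage $j=1,\dots,K$:
>
> 1. Run Algorithm 1 for $M$ windows.
> 2. Agent 1 draws and floods a uniformly random one of these windows, a uniform $r\in\mathbb F_P$, and a pairwise independent hash function $h'$ from names to $\{0,\dots,32Q-1\}$.
> 3. Each holder $u$ takes as its *snapshot* $\Sigma_j(u)$ its store at the start of that window, and sets $c_j(u)=\varphi_r(\Sigma_j(u))$. It objects if $h'(c_j(u))=0$. One flood reveals whether anyone objects.
> 4. If nobody objects, the stage *passes*. Each holder $u$ then adds the record $(0,u,j)$ and the receipt $(j,c_j(u))$ to its store.
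>
> The stores are now frozen. Run the following steps, and abort if they need more than $\Gamma$ floods.
>
> 5. Agent 1 floods a uniform $J\in\{1,\dots,K-1\}$. Abort unless stages $J$ and $J+1$ both passed. Each agent draws a uniform priority in $\{1,\dots,N^3\}$, with ties broken by identifier.
> 6. For $j\in\{J,J+1\}$, list the names of stage $j$. For each name $c$, use one flood to find its *leader* $z_j(c)$, the agent of smallest priority that holds the receipt $(j,c)$.
> 7. Let $X$ be the set of holders $u$ with $z_J(c_J(u))\ne z_{J+1}(c_{J+1}(u))$. List the pairs $(u,y_u)$ for $u\in X$.
> 8. For each name $c$ of stage $J$, the leader $z_J(c)$ adds up $y_u$ over the records $(0,u,J)$ in its store with $c_J(u)=c$ and $u\notin X$. It floods the result $s_c$.
> 9. Output $\sum_cs_c+\sum_{u\in X}y_u$.

The objections in step 3 reject a stage with too many groups without having to list those groups.

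For the online problem, define

$$V(\mathbf x)=\int_0^1e^{z-1}\nabla F(z\mathbf x)\,dz .$$

Let $\tau$ be the running time of a summation algorithm with $\delta=T^{-2}$, and fix an integer $m\ge\tau$. The agents *estimate $V(\mathbf x)$* in $2m$ rounds as follows. In each of the first $m$ rounds, agent $i$ draws a uniform $z\in[0,1]$ and computes $e^{z-1}\hat\nabla F_i(z\mathbf x)$. It averages these $m$ vectors and rounds each coordinate to a multiple of $G/(NT\sqrt d)$, where $G$ is the gradient bound of Assumption 4. In the next $m$ rounds, the agents sum their vectors and divide by $N$.

> **Algorithm 3: Projection-free online learning with exact averages**
>
> Put $n=\lfloor T/(4m)\rfloor$, $\varepsilon=D^2/n$ and $\mathbf p_1=\mathbf w_0=\mathbf 0$. For each epoch $l=1,\dots,n$, which lasts $4m$ rounds:
>
> 1. All agents play $\mathbf w_{l-1}$ throughout the epoch.
> 2. Compute an estimate $\mathbf a_l$ of $V(\mathbf p_l)$ and set $\mathbf w_l=\Pi_\varepsilon(\mathbf p_l+\eta\mathbf a_l)$.
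> 3. Compute an estimate $\mathbf b_l$ of $V(\mathbf w_l)$ and set $\mathbf p_{l+1}=\Pi_\varepsilon(\mathbf p_l+\eta\mathbf b_l)$.
>
> In any remaining rounds, play $\mathbf w_n$. If $n=0$, play $\mathbf 0$ throughout.

### 4.3 Assumptions

**Assumption 1** *The graphs are undirected, and their union over any $B$ consecutive rounds is connected. Each agent knows $N$, $B$ and its own identifier.*

**Assumption 2** *There is a known integer $\Delta\le N$ such that $|\mathcal N_i(t)|\le\Delta$ for all $i$ and $t$.*

If the graphs carry stochastic matrices whose edge and diagonal weights are at least $\mu$, as in Zhu et al. (2021), then one can take $\Delta\le1/\mu$.

**Assumption 3** *The graph sequence is fixed in advance, and agent $i$ learns $\mathcal N_i(t)$ at the start of round $t$.*

The last two assumptions are used only for the online problem.

**Assumption 4** *The set $\mathcal K\subseteq\mathcal X$ is convex and compact, contains $\mathbf 0$, and has diameter $D$. All agents use the same deterministic linear optimization oracle for it. Each $F_i:\mathcal X\to\mathbb R_+$ is monotone and DR-submodular. Its gradient is $L$-Lipschitz and has norm at most $G$.*

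**Assumption 5** *In each round, agent $i$ may query $\hat\nabla F_i$ at one point of $\mathcal K$. Given the past and the query points, the answers are independent across agents, are unbiased, and have mean squared error at most $\sigma^2$.*

## 5. Main Results

In Theorems 1–3, all messages are short, local computation and memory are polynomial, and all agents output the exact sum with probability at least $1-\delta$.

**Theorem 1** *Under Assumptions 1 and 2, the summation problem can be solved with one broadcast per agent and round in*

$$\mathcal O\big(B\,\Delta^{1/3}N^{5/3}\log N\,\log(1/\delta)\big)$$

*rounds.*

**Theorem 2** *Under Assumptions 1–3, the summation problem can be solved with one broadcast per agent and round in*

$$\mathcal O\big(B\,\Delta^{1/2}N^{5/4}\log N\,\log(1/\delta)\big)$$

*rounds.*

The bound of Theorem 2 is subquadratic in $N$ for every $\Delta\le N$. That of Theorem 1 is subquadratic when $\Delta\le N^{1-\Omega(1)}$. A second broadcast removes this restriction.

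**Theorem 3** *Let Assumption 1 hold, and let each agent make two successive broadcasts over $\mathcal G(t)$ in round $t$. Then the summation problem can be solved in*

$$\mathcal O\big(B\,N^{7/4}\log N\,\log(1/\delta)\big)$$

*rounds.*

Order $NB$ rounds are necessary, as a path whose edges appear once per window shows. Our upper bounds do not match this lower bound. They improve on earlier work when inputs are small compared with the network, for example when $w$ is polylogarithmic in $N$. For $w$ of order $N$, network coding is faster.

**Theorem 4** *Let Assumptions 4 and 5 hold, together with the hypotheses of one of Theorems 1–3. Let $T\ge2$, and let $\tau$ be the running time in that theorem for $\delta=T^{-2}$. For every integer $m\ge\tau$, Algorithm 3 with a suitable step size satisfies*

$$\mathbb E\Big[\big(1-\tfrac1e\big)\text{-}\mathcal{SR}_T(i)\Big]=\mathcal O\Big((\sigma+G)D\sqrt{T/N}+(GD+LD^2)\,m\Big)$$

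*for every agent $i$. Each agent makes at most one gradient query per round and $\mathcal O(T^2/m^2)$ linear optimizations in total. Messages have $\mathcal O\big(d\log(dNBT(1+\sigma/G))\big)$ bits.*

Take $m=\tau$ and use Theorem 2. On networks of bounded degree, the regret is then $\mathcal O(\sqrt{T/N})+\tilde{\mathcal O}(BN^{5/4})$. Taking $m=\max\{\tau,\lceil\sqrt T\rceil\}$ gives regret $\mathcal O(\sqrt T+\tau)$ with $\mathcal O(T)$ linear optimizations.

For comparison, Zhu et al. (2021) state an $\mathcal O(T^{2/3})$ bound whose coefficients grow with the mixing time in (1). Theorem 4 differs from their statement in its hypotheses. It assumes undirected links, a feasible origin and independent noise, and it queries gradients away from the played point.

## 6. Performance Analysis

We first dispose of fingerprint errors. The *ideal execution* uses the same coins as the real one, with two changes. Step 3 of Algorithm 1 compares sets of keys exactly. A stage also fails if two different snapshots receive the same name.

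The two executions coincide until a fingerprint collision occurs in the ideal one. Every comparison involves strings of length $N^{\mathcal O(1)}\log P$ that do not depend on the point $r$ used for it. Below we run $\mathcal O(\log(1/\delta))$ attempts of $BN^{\mathcal O(1)}$ rounds each.

We can therefore choose $P=(NB/\delta)^{\mathcal O(1)}$ with two properties. The total collision probability is at most $\delta/2$. In each stage, given the past, the probability of a name collision is at most $1/32$. For this $P$, all messages are short. From now on we analyze the ideal execution.

### 6.1 Adaptive Networks

For a passed stage $j$ and a holder $u$, let $H_j(u)$ be the set of agents whose final stores contain the receipt $(j,c_j(u))$. This set contains $u$, and it depends on $u$ only through $c_j(u)$.

**Lemma 5** *Let $j<j'$ be passed stages and let $u$ be a holder. Then $H_{j'}(u)\subseteq H_j(u)$, and every agent in $H_{j'}(u)$ holds the record $(0,u,j)$.*

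**Proof** We claim that, at all times, a store that contains the receipt $(j',c_{j'}(u))$ also contains $\Sigma_{j'}(u)$.

A holder that creates this receipt had exactly that snapshot. Its store has only grown since then, so the claim holds at creation.

Now suppose that the receipt passes from $a$ to $b$. Then $S_a^{<j'}=S_b^{<j'}$. The snapshot $\Sigma_{j'}(u)$ was taken before any item of level $j'$ or higher existed. By induction it is contained in $S_a^{<j'}$, and hence in $S_b$. This proves the claim.

Agent $u$ created the record $(0,u,j)$ and the receipt $(j,c_j(u))$ before stage $j'$ began. Both belong to $\Sigma_{j'}(u)$, so the claim gives both assertions. ∎

The next lemma removes the duplicates.

**Lemma 6** *An attempt that does not abort outputs the exact sum of the holders' values. If there are at most $k\le N$ holders, then*

$$\mathbb E|X|\le\frac{k\ln N}{K-1}+1,$$

*where $X=\emptyset$ when step 5 aborts.*

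**Proof** Let $u\notin X$ be a holder. Then

$$z_J(c_J(u))=z_{J+1}(c_{J+1}(u))\in H_{J+1}(u).$$

By Lemma 5, this leader holds the record $(0,u,J)$. So $y_u$ is included in $s_c$ for $c=c_J(u)$, and in no other $s_c$. A holder in $X$ is included in no $s_c$ and is added once in step 9. The output is therefore exact.

Now condition on everything before step 5. This fixes the sets $H_j(u)$, whereas $J$ and the priorities are fresh. A tie among the priorities has probability at most $1/N$, so ties contribute at most $1$ to $\mathbb E|X|$.

Given that there is no tie, the order of the agents is uniform. Suppose that $J=j$ and that stages $j$ and $j+1$ passed. Then $u\in X$ exactly when the first agent of $H_j(u)$ lies outside $H_{j+1}(u)$. This has probability

$$1-\frac{|H_{j+1}(u)|}{|H_j(u)|}\le\ln\frac{|H_j(u)|}{|H_{j+1}(u)|}.$$

Over all passed stages, the sets $H_j(u)$ are nested and have sizes between $1$ and $N$. These logarithms therefore add up to at most $\ln N$. Averaging over $J$ and summing over the holders proves the bound. ∎

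It remains to show that snapshots usually have few groups. Give each record weight $1$ and each receipt weight $K$. Let $\Psi$ be the total weight of all stores. It never decreases.

**Lemma 7** *Let Assumptions 1 and 2 hold. Suppose that there are $q\ge2$ distinct stores at the start of a window of reconciliation. Given the past, the increase $I$ of $\Psi$ during this window satisfies*

$$\mathbb E I\ge\frac{q}{34\Lambda\Delta}.$$

**Proof** Consider two neighbors with different stores. Let $g$ be the lowest level on which they differ, and let $Y$ be their symmetric difference on that level. One of the two, say $a$, holds at least half of $Y$. We call the other one, $b$, *exposed* in this round. Whether an agent is exposed is determined before the coins of the round are drawn.

Each level has at most $NK\le N^2$ items. So some $s\in\{1,\dots,\Lambda\}$ satisfies $2|Y|\le2^s<4|Y|$. Suppose that $a$ draws this $g$ and this $s$. By pairwise independence, a given $e\in Y$ is the only element of $Y$ that hashes to zero with probability at least

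$$2^{-s}\big(1-|Y|2^{-s}\big)\ge\frac1{8|Y|}.$$

These events are disjoint. If the isolated element belongs to $a$, then $U_a=U_b\cup\{e\}$ and $b$ accepts it. This has probability at least $1/16$.

For every level, the probability of drawing that level times the weight of its items equals $1/2$. An exposed agent therefore gains weight at least $1/(32\Lambda)$ in expectation. Let $R$ be the number of pairs $(b,t)$ in the window such that $b$ is exposed in round $t$. Then

$$\mathbb ER\le32\Lambda\,\mathbb EI. \tag{4}$$

Partition the agents into $q$ groups according to their stores at the start of the window. Let $C$ be a group, with store $S_C$. By connectivity, some round $t$ of the window has an edge $\{u,v\}$ with $u\in C$ and $v\notin C$. At the start of that round, one of three cases holds.

1. The store of $u$ has already changed. We charge $C$ to the first change of $u$.
2. The stores of $u$ and $v$ both equal $S_C$. Then the store of $v$ changed into $S_C$ earlier in the window, and we charge $C$ to that change.
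3. The store of $u$ equals $S_C$, and that of $v$ does not. Then $u$ or $v$ is exposed in round $t$, and we charge $C$ to the corresponding pair.

Each change increases $\Psi$ by at least $1$, and it is charged at most once in each of the first two cases. An exposed pair $(b,t)$ is charged only by groups that meet $\mathcal N_b(t)$, so at most $\Delta$ times. Hence $q\le2I+\Delta R$. Taking expectations and using (4) gives

$$q\le(2+32\Lambda\Delta)\,\mathbb EI\le34\Lambda\Delta\,\mathbb EI.\qquad ∎$$

Call a window of reconciliation *busy* if more than $Q$ distinct stores exist at its start. Let $W$ be the number of busy windows in the attempt. Let $q_j$ be the number of names in stage $j$ if that stage passes, and let $q_j=0$ otherwise.

**Lemma 8** *For every stage, $\mathbb Eq_j\le32Q$. If $\mathbb EW\le MK/16$, then step 5 aborts with probability at most $1/3$.*

**Proof** Suppose that the snapshots of a stage have $q\ge1$ names. The number of names that hash to zero has mean $q/(32Q)$. By pairwise independence, its variance is at most its mean. By Chebyshev's inequality, nobody objects with probability at most $32Q/q$. Thus $\mathbb Eq_j\le32Q$.

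The window in step 2 is drawn after all $M$ windows of the stage have been run. So the expected number of stages that draw a busy window is $\mathbb EW/M\le K/16$.

If the drawn window is not busy, an objection has probability at most $Q/(32Q)=1/32$. A name collision also has probability at most $1/32$. The expected number of failed stages is therefore at most $K/8$.

Each failed stage excludes at most two values of $J$. Step 5 thus aborts with probability at most $K/(4(K-1))\le1/3$. ∎

**Lemma 9** *Let Assumptions 1 and 2 hold, and let $1\le k\le N$. There is an attempt with a fixed length of*

$$\mathcal O\big(BN\Delta^{1/3}k^{2/3}\log N\big)$$

*rounds that either aborts or outputs the exact sum of the holders' values. If there are at most $k$ holders, it outputs the sum with probability at least $1/3$.*

**Proof** If $k<64\Delta$, list the pairs $(u,y_u)$ with $k+1$ floods, and abort if there are more than $k$ of them. This meets the bound, since $k\le4\Delta^{1/3}k^{2/3}$.

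Otherwise run Algorithm 2 with

$$K=\big\lceil(k/\Delta)^{1/3}\big\rceil,\quad Q=2^{\lceil\log_2(k/K)\rceil},\quad M=18000\,\Lambda\Delta NK,\quad\Gamma=150\,Q\Lambda .$$

After padding with idle rounds, its length is

$$K(M+2N)B+\Gamma NB=\mathcal O\big(BN\Lambda(\Delta K^2+Q)\big),$$

which is the stated bound. By Lemma 6, any output is correct.

Suppose that there are at most $k$ holders. Then at most $kK\le QK^2$ records are created. By Lemma 8, the expected number of distinct receipts is at most $32QK$. The final potential therefore satisfies $\mathbb E\Psi\le33NQK^2$. Summing Lemma 7 over the busy windows gives

$$\mathbb EW\le\frac{34\Lambda\Delta}{Q}\,\mathbb E\Psi\le1122\,\Lambda\Delta NK^2\le\frac{MK}{16}.$$

By Lemma 8, step 5 aborts with probability at most $1/3$.

Without the budget, steps 5–8 would use at most $3q_J+2q_{J+1}+|X|+4$ floods. By Lemmas 6 and 8, and since $\Lambda\ge\max\{4,\ln N\}$, the expectation of this number is at most

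$$160Q+\tfrac43Q\ln N+5\le50\,Q\Lambda .$$

By Markov's inequality, the budget is exceeded with probability at most $1/3$. The attempt therefore succeeds with probability at least $1/3$. ∎

**Proof of Theorem 1.** Let every agent be a holder, and apply Lemma 9 with $k=N$. Run $\lceil3\ln(2/\delta)\rceil$ attempts with fresh coins, and return the first output. Lemma 9 applies to each attempt given the past, so all attempts abort with probability at most $\delta/2$. The real execution differs from the ideal one with probability at most $\delta/2$. ∎

### 6.2 Networks Fixed in Advance

When the network cannot react, we first reduce the number of holders by *coalescence*. Initially every agent is a holder. In each round, a holder sends its value to each of its other neighbors with probability $1/\Delta$, choosing at most one recipient. With the remaining probability it keeps the value. The recipient is named in the broadcast.

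An agent adds up the values that it keeps or receives, and it is a holder if there is at least one. The total is preserved.

**Lemma 10** *Let Assumptions 1–3 hold, and let $\ell\in\{1,\dots,N\}$. After $\Delta\ell^2$ windows of coalescence, the expected number of holders is at most $3N/\ell$.*

**Proof** Let every agent $i$, whether or not it is a holder, draw an independent destination $f_t(i)$ in round $t$ by the rule above. The transition matrix is symmetric, hence doubly stochastic. Its diagonal entries are at least $1/\Delta$.

Fix an agent $v$, and let $t_1$ be the last round. Define sets backward in time by

$$A_{t_1}=\{v\},\qquad A_{t-1}=f_t^{-1}(A_t).$$

Agent $v$ ends as a holder exactly when $A_0\ne\emptyset$. Since the graphs are fixed, $f_t$ is independent of $A_t$. By double stochasticity, $|A_t|$ is a martingale in reverse time with mean $1$.

Define $\psi(x)=x^2$ for $x\le\ell$ and $\psi(x)=2\ell x-\ell^2$ for $x>\ell$. This function is convex and satisfies $0\le\psi(x)\le2\ell x$ for $x\ge0$. For integers $1\le x<\ell$ and $x'\ge0$ with $x'\ne x$,

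$$\psi(x')-\psi(x)-2x(x'-x)\ge1. \tag{5}$$

Indeed, the left side equals $(x'-x)^2$ if $x'\le\ell$, and $(\ell-x)(2x'-\ell-x)$ otherwise.

Suppose that the backward process enters a window with a set $A$ such that $1\le|A|<\ell$. The set stays unchanged until it meets a round in which an edge leaves it. By connectivity, the window contains such a round.

In that round, some $i\in A$ has probability at least $1/\Delta$ both for $f_t(i)\in A$ and for $f_t(i)\notin A$. Its choice is independent of the other agents' choices. So the size of the set changes with probability at least $1/\Delta$. By (5) and the martingale property, the expectation of $\psi(|A_t|)$ rises by at least $1/\Delta$. By convexity, it falls in no round.

We have $\mathbb E\psi(|A_0|)\le2\ell$, and there are $\Delta\ell^2$ windows. Hence some window is entered with $1\le|A|<\ell$ with probability at most $2/\ell$. By Markov's inequality, it is entered with $|A|\ge\ell$ with probability at most $1/\ell$.

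The empty set is absorbing, so $\Pr(A_0\ne\emptyset)\le3/\ell$. Summing over $v$ completes the proof. ∎

**Proof of Theorem 2.** Put

$$\ell=\big\lceil N^{5/8}\Delta^{-1/4}\big\rceil,\qquad k=\min\{N,\lceil6N/\ell\rceil\}.$$

Run $\Delta\ell^2$ windows of coalescence, followed by the attempt of Lemma 9. By Lemma 10, at most $k$ holders remain with probability at least $1/2$. The combined attempt therefore succeeds with probability at least $1/6$, and any output is correct. Its length is

$$\mathcal O\big(B\Delta\ell^2+BN\Delta^{1/3}k^{2/3}\log N\big)=\mathcal O\big(B\Delta^{1/2}N^{5/4}\log N\big).$$

Repeat it $\lceil6\ln(2/\delta)\rceil$ times from the original inputs, and conclude as in Theorem 1. ∎

### 6.3 Arbitrary Degrees

The factor $\Delta$ in Lemma 7 arises because one agent with a small store can separate many groups. A second broadcast lets these groups learn from each other through that agent.

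**Proof of Theorem 3.** We may assume $N\ge4$, since otherwise the inputs can be listed directly. Every agent is a holder. We run Algorithm 2 without receipts, with

$$K=\max\{4,\lceil N^{1/4}\rceil\},\quad Q=2^{\lceil\frac12\log_2N\rceil},\quad M=\lceil544\,\Lambda N^2/Q\rceil .$$

We modify the reconciliation and the choice of leaders.

*Reconciliation.* In the first broadcast, each agent sends the message of Algorithm 1 with $g=0$, together with its identifier and the size of its store. In the second, agent $v$ relays the message of the agent in $\mathcal N_v(t)$ with the largest store, breaking ties by identifier. Receivers process all messages by step 3 of Algorithm 1.

Now call $b$ exposed if it receives, directly or by relay, the message of an agent $a$ with $S_a\ne S_b$ and $|S_a|\ge|S_b|$. This event does not depend on the coins of the round. Agent $a$ holds at least half of the symmetric difference. The isolation argument of Lemma 7 therefore gives $\mathbb ER\le16\Lambda\,\mathbb EI$.

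In the charging argument of that lemma, only case 3 changes. Let $a$ be the agent whose message $v$ relays. Then $|S_a|\ge\max\{|S_u|,|S_v|\}$.

- If $S_a\ne S_C$, then $u$ is exposed, and $u$ determines $C$.
- If $S_a=S_C$, then $v$ is exposed, and the pair $(v,t)$ determines $a$ and hence $C$.

Thus $q\le2I+2R$, which gives $\mathbb EI\ge q/(34\Lambda)$. Since $\Psi\le N^2K$, we obtain

$$\mathbb EW\le34\Lambda N^2K/Q\le MK/16,$$

and Lemma 8 applies.

*Leaders.* For a passed stage $j$, let $j^+$ be the next passed stage, or $\infty$ if there is none. Define

$$H_\infty(v)=\{v\},\qquad H_j(u)=\bigcup_{v:\,c_j(v)=c_j(u)}H_{j^+}(v).$$

These sets contain $u$, are nested, and depend on $u$ only through $c_j(u)$.

We claim that every agent in $H_j(u)$ has $\Sigma_j(u)$ in its final store. For each $v$ in the union, $\Sigma_j(v)=\Sigma_j(u)$, and this set is contained in every later store of $v$. The claim follows by backward induction. So both conclusions of Lemma 5 hold for the new sets.

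Let the leader $z_j(c_j(u))$ be the agent of smallest priority in $H_j(u)$. The proof of Lemma 6 then applies without change.

In place of step 6, the agents compute the leaders backward through all passed stages. For stage $j$, they first list its names. For each name $c$, they run one flood in which every agent $v$ with $c_j(v)=c$ offers the priority and identifier of the first agent of $H_{j^+}(v)$. Agent $v$ knows these from the previous step. By Lemma 8, this takes $\mathcal O(QK)$ floods in expectation.

Steps 5–8 now need

$$\mathcal O\big(QK+N\log N/K\big)=\mathcal O(N^{3/4}\log N)$$

floods in expectation. Let $\Gamma$ be three times this bound. An attempt then succeeds with probability at least $1/3$. Its length is $K(M+2N)B+\Gamma NB=\mathcal O(BN^{7/4}\log N)$. Repetition as in Theorem 1 completes the proof. ∎

### 6.4 Stochastic Online Setting

**Proof of Theorem 4.** The regret in any single round is at most $GD$, so we may assume $n\ge1$.

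*Finite precision.* The gradient noise in an agent's batch average has second moment at most $\sigma^2$. There are at most $NT$ batch averages. With probability at least $1-1/T$, all of them have norm at most $G+\sigma NT$.

We choose the modulus of the summation large enough for this range. This gives the stated message length. All summations are correct with probability at least $1-1/T$.

Since $F$ varies by at most $GD$ on $\mathcal K$, these two failure events change the expected regret by at most $2GD$. We may therefore analyze the run in which every sum is exact. In this run, all agents hold the same iterates.

Put $\rho^2=(\sigma^2+G^2)/(Nm)$. Before rounding, an estimate of $V$ is conditionally unbiased and has mean squared error at most $\rho^2$. Rounding changes it by at most $G/(NT)\le\rho$. After rounding, its bias is therefore at most $G/T$, and its mean squared error is at most $4\rho^2$.

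*The surrogate inequality.* By (2),

$$\langle\nabla F(z\mathbf x),\mathbf y-\mathbf x\rangle\ge F(\mathbf y)-F(z\mathbf x)-\frac{d}{dz}F(z\mathbf x).$$

Multiply by $e^{z-1}$, integrate over $[0,1]$, and use $F(\mathbf 0)\ge0$. This gives the inequality of Zhang et al. (2022):

$$\langle V(\mathbf x),\mathbf y-\mathbf x\rangle\ge(1-1/e)F(\mathbf y)-F(\mathbf x). \tag{6}$$

The map $V$ is $L$-Lipschitz.

*One epoch.* Let $\mathbf y$ maximize $F$ on $\mathcal K$. Omit the index $l$, and write $\mathbf p^+=\mathbf p_{l+1}$. Two applications of (3), together with Young's inequality, give

$$\begin{aligned}
2\eta\langle\mathbf b,\mathbf y-\mathbf p^+\rangle&\le\|\mathbf y-\mathbf p\|^2-\|\mathbf y-\mathbf p^+\|^2-\|\mathbf p^+-\mathbf p\|^2+2\varepsilon,\\
2\eta\langle\mathbf a,\mathbf p^+-\mathbf w\rangle&\le\|\mathbf p^+-\mathbf p\|^2-\|\mathbf p^+-\mathbf w\|^2-\|\mathbf w-\mathbf p\|^2+2\varepsilon,\\
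2\eta\langle\mathbf b-\mathbf a,\mathbf p^+-\mathbf w\rangle&\le\eta^2\|\mathbf b-\mathbf a\|^2+\|\mathbf p^+-\mathbf w\|^2 .
\end{aligned}$$

The left sides add up to $2\eta\langle\mathbf b,\mathbf y-\mathbf w\rangle$. Moreover,

$$\mathbb E\|\mathbf b-\mathbf a\|^2\le3L^2\,\mathbb E\|\mathbf w-\mathbf p\|^2+24\rho^2 .$$

For $\eta\le1/(2L)$, the terms in $\|\mathbf w-\mathbf p\|^2$ have a nonpositive sum and can be dropped.

*Summation over epochs.* Sum over $l<n$, and use (6), the bias bound and $\varepsilon=D^2/n$. We obtain

$$\sum_{l=1}^{n-1}\mathbb E\big[(1-1/e)F(\mathbf y)-F(\mathbf w_l)\big]\le\frac{5D^2}{2\eta}+12\eta n\rho^2+GD .$$

With $\eta=\min\{1/(2L),\,D/(\rho\sqrt n)\}$, the right side is at most $5LD^2+15D\rho\sqrt n+GD$.

Each of $\mathbf w_1,\dots,\mathbf w_{n-1}$ is played for $4m$ rounds. There are at most $8m$ other rounds, and each costs at most $GD$. Finally, $m\rho\sqrt n\le(\sigma+G)\sqrt{T/N}$. This proves the regret bound.

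Each agent computes $2n$ approximate projections, with $\mathcal O(n)$ linear optimizations each. The total is $\mathcal O(T^2/m^2)$. ∎

## 7. Conclusion

Agents with identifiers, private randomness and polynomial memory can compute exact sums in subquadratic time, with short messages, over undirected time-varying networks. For bounded degrees and one broadcast per round, the exponent of $N$ is $5/3$ against an adaptive network. It is $5/4$ when the network is fixed in advance and agents know their neighbors. For arbitrary degrees and two broadcasts per round, it is $7/4$. Under Assumptions 4 and 5, the same running times give an additive network cost for stochastic online submodular maximization.

These are complexity results. We have not optimized the constants or run experiments. We do not know whether the exponent can be lowered to $1$, whether a deterministic algorithm can be subquadratic, or whether the adaptive results extend to directed links.

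## References

J. Augustine, C. Avin, M. Liaee, G. Pandurangan, and R. Rajaraman. Information spreading in dynamic networks under oblivious adversaries. In *DISC*, 2016.

P. Berenbrink, G. Giakkoupis, A.-M. Kermarrec, and F. Mallmann-Trenn. Bounds on the voter model in dynamic networks. In *ICALP*, 2016.

A. Z. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

G. Calinescu, H. Karloff, and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34(2), 2005.

O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *Journal of Machine Learning Research*, 13, 2012.

C. Dutta, G. Pandurangan, R. Rajaraman, Z. Sun, and E. Viola. On the complexity of information spreading in dynamic networks. In *SODA*, 2013.

D. Eppstein, M. T. Goodrich, F. Uyeda, and G. Varghese. What's the difference? Efficient set reconciliation without prior context. In *SIGCOMM*, 2011.

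B. Haeupler and D. Karger. Faster information dissemination in dynamic networks via network coding. In *PODC*, 2011.

M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In *ICML*, 2013.

A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems*, 1(1), 2011.

F. Kuhn, N. Lynch, and R. Oshman. Distributed computation in dynamic networks. In *STOC*, 2010.

G. Lan and Y. Zhou. Conditional gradient sliding for convex optimization. *SIAM Journal on Optimization*, 26(2), 2016.

Y. Liao, Y. Wan, C. Yao, and M. Song. Improved projection-free online continuous submodular maximization. *arXiv:2305.18442*, 2023.

Y. Lu, M. Pedramfar, and V. Aggarwal. Decentralized projection-free online upper-linearizable optimization with applications to DR-submodular optimization. *arXiv:2501.18183*, 2025.

D. Mosk-Aoyama and D. Shah. Fast distributed algorithms for computing separable functions. *IEEE Transactions on Information Theory*, 54(7), 2008.

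A. Nedić, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. *IEEE Transactions on Automatic Control*, 54(11), 2009.

A. Olshevsky. Linear time average consensus and distributed optimization on fixed graphs. *SIAM Journal on Control and Optimization*, 55(6), 2017.

A. Olshevsky and J. N. Tsitsiklis. A lower bound for distributed averaging algorithms on the line graph. *IEEE Transactions on Automatic Control*, 56(11), 2011.

V. Saligrama and M. Alanyali. A token-based approach for distributed computation in sensor networks. *IEEE Journal of Selected Topics in Signal Processing*, 5(4), 2011.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

G. Varghese and N. A. Lynch. A tradeoff between safety and liveness for randomized coordinated attack. *Information and Computation*, 128(1), 1996.

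Y. Wan, Y. Shen, D. Yu, B. Xue, and M. Song. Improved approximate regret for decentralized online continuous submodular maximization via reductions. *arXiv:2602.09502*, 2026.

Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *ICML*, 2022.

Q. Zhang, Z. Deng, X. Jian, Z. Chen, H. Hu, and Y. Yang. Communication-efficient decentralized online continuous DR-submodular maximization. In *CIKM*, 2023.

J. Zhu, Q. Wu, M. Zhang, R. Zheng, and K. Li. Projection-free decentralized online learning for submodular maximization over time-varying networks. *Journal of Machine Learning Research*, 22:1–42, 2021.
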